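# The Price of Symmetry in Exact Community Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic PCA (LPCA) represents a graph by the signs of a low-rank matrix that need not be symmetric. Chanpuriya et al. (2021) showed that an exact LPCA factorization of rank $k$ can be converted into a symmetric, nonnegative one with $6k$ homophilous and heterophilous communities. We determine the true cost of this conversion to within one community: $2k+1$ communities always suffice, and for every $k\ge 3$ some graphs need $2k$ (or $2k-1$, for $k\ge4$, if loops are forbidden). The factor of two is caused by symmetry alone, and remains when negative entries are allowed. The lower bound is topological, and forces $k$ communities of each kind in a single graph.

Sparse graphs behave differently. Every $d$-degenerate graph has an exact factorization with one homophilous and $4d+1$ heterophilous communities. The same construction shows that its complement has spherical dimension at most $4d$, which is optimal up to a constant factor.

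## 1 Introduction

An undirected graph has a symmetric adjacency matrix, yet it is often embedded with two vectors per node. In the LPCA model, nodes $i$ and $j$ are linked when $x_i\cdot y_j>0$. The numbers $x_i\cdot y_j$ and $x_j\cdot y_i$ must agree in sign, but not in value. The community model of Chanpuriya et al. (2021) instead uses the symmetric score $b_i\cdot b_j-c_i\cdot c_j$, with nonnegative vectors $b_i$ and $c_i$. Each coordinate is then a community whose members attract or repel each other.

**The cost of interpretability.** The known conversion from the first model to the second loses a factor of two to obtain symmetry and a factor of three to obtain nonnegativity. The second loss is easily avoided. The first is clearly necessary if one must reproduce the matrix $XY^\top+YX^\top$, which can have rank $2k$. However, only its signs have to be reproduced, and these are already symmetric at rank $k$. One might therefore hope that a different choice of scores makes symmetry nearly free. We show that it does not.

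**Two populations: Motivating example.** Give each node an opinion, which is a unit vector in $\mathbb R^m$. In one population, nodes link when their opinions form an acute angle. In a second population, they link when the angle is obtuse. No links join the two populations. LPCA can use the same $m$ coordinates for both, by setting $y_i=x_i$ in the first and $y_i=-x_i$ in the second. Two more coordinates keep the populations apart. In a symmetric model, a coordinate attracts everywhere or repels everywhere. We prove that any bounded-dimensional model of large enough populations needs about $m$ attracting coordinates for the first and $m$ repelling coordinates for the second.

**Summary of main contributions.**

- We convert any exact rank-$k$ LPCA factorization into one with $2k+1$ communities (Theorem 4.3).
- Our main result is a graph with a rank-$k$ LPCA factorization that needs $2k$ communities. Every symmetric matrix with its sign pattern has rank at least $2k-2$ (Theorem 4.4).
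- We find the exact budget for each kind of community. For $k\ge3$, a budget of $p$ homophilous and $q$ heterophilous communities suffices for all rank-$k$ graphs with a loopless node if and only if $p\ge k$ and $q\ge k+1$ (Corollary 4.9).
- We show that sparse graphs need no homophily beyond a constant bias, and that this is compatible with dimension linear in the degeneracy (Theorem 4.10).

## 2 Graph Factorization Models

As in the conversion theorem of Chanpuriya et al. (2021), a graph is a symmetric matrix $A\in\{0,1\}^{n\times n}$. A diagonal entry equal to $1$ is a loop. Appendix A treats graphs with no loops. We identify $A$ with its sign matrix $S$, where $S_{ij}=2A_{ij}-1$. A real matrix $M$ *represents* $S$ if $S_{ij}M_{ij}>0$ for all $i,j$.

- A *rank-$k$ LPCA factorization* is a pair $X,Y\in\mathbb R^{n\times k}$ such that $XY^\top$ represents $S$.
- A *$(p,q)$-factorization* is a pair $B\in\mathbb R^{n\times p}$, $C\in\mathbb R^{n\times q}$ such that $BB^\top-CC^\top$ represents $S$.
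- A *$(p,q)$ community factorization* is a $(p,q)$-factorization with $B,C\ge0$.

A factorization is *weak* if the sign conditions are imposed only for $i\ne j$. Our lower bounds hold for weak factorizations, so they do not depend on fitting the diagonal. All the conditions are strict inequalities, so they survive small perturbations of the factors.

**Alternate expression.** Give node $i$ the vector $u_i=(b_i,c_i)\in\mathbb R^{p+q}$ formed from its rows of $B$ and $C$, and write
$$[(b,c),(b',c')]=b\cdot b'-c\cdot c'.$$
We call $b$ the *homophilous part* of $(b,c)$. A vector $u$ whose homophilous part is zero satisfies $[u,u]\le0$. Exchanging $B$ and $C$ turns a $(p,q)$-factorization of $S$ into a $(q,p)$-factorization of $-S$.

## 3 Related Work

**Exact embeddings.** The least LPCA rank of a graph is its sign rank. Chanpuriya et al. (2020) bounded it in terms of maximum degree, using the polynomial method of Alon, Frankl and Rödl (1985). Chanpuriya et al. (2021) gave a bound quadratic in the arboricity, together with the conversion studied here. Peysakhovich and Bottou (2021) study attract–repel factorizations with signed factors. Bhattacharjee and Dasgupta (2020) and Nakis et al. (2025) show that several models with two vectors per node need nearly the same dimension. We know of no earlier result showing that symmetric models can need a constant factor more.

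**Topological lower bounds.** Our hard instance is built from a relative of the Borsuk graph, and the argument follows the tradition of Lovász (1978). Hatami, Hosseini and Meng (2023) and Frick, Hosseini and Vasileuski (2026) use the Borsuk–Ulam theorem to bound sign rank from below. No bound on sign rank can prove our result, because our instance has sign rank at most $k$. We bound the positive and negative parts of a symmetric representation separately, and add the two bounds.

**Complements of sparse graphs.** The *spherical dimension* of a graph is the least $r$ for which its nodes can be mapped to unit vectors in $\mathbb R^r$ so that the edges are the pairs whose dot product reaches some threshold. Reiterman, Rödl and Šiňajová (1989) proved that complements of forests have spherical dimension at most six. Maehara, Reiterman, Rödl and Šiňajová (1988) obtained a three-dimensional representation, and Lemma 4.11 is a version of their result with threshold zero. For complements of graphs of maximum degree $\Delta$, the best earlier bound we know is $O(\Delta\log\Delta)$, due to Reiterman, Rödl and Šiňajová (1992). The last two results are quoted from memory, and no proof below depends on them. Theorem 4.10 removes the logarithm and replaces maximum degree by degeneracy. Its proof uses duality for the assignment problem and the standard tropical device of letting one term dominate a sum, as in Draisma (2008).

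## 4 Theoretical Results

Our starting point is the following theorem.

**Theorem 4.1 (Conversion with $6k$ Communities, Chanpuriya et al., 2021).** *A graph with a rank-$k$ LPCA factorization has a $(p,q)$ community factorization with $p+q=6k$.*

We first improve this bound, then prove a nearly matching lower bound, and finally turn to sparse graphs. We use two classical results.

- *Radon's theorem.* Any list of at least $r+2$ points in $\mathbb R^r$ has two disjoint sublists whose convex hulls meet.
- *The Borsuk–Ulam theorem.* Every continuous map from the unit sphere $\mathbb S^{m-1}\subset\mathbb R^m$ to $\mathbb R^{m-1}$ takes the same value at some pair of antipodal points.

### Conversion with $2k+1$ communities

An elementary rotation shows that nonnegativity costs at most one column of each kind.

**Lemma 4.2.** *For any $P\in\mathbb R^{n\times p}$ and $Q\in\mathbb R^{n\times q}$, there are nonnegative $B\in\mathbb R^{n\times(p+1)}$ and $C\in\mathbb R^{n\times(q+1)}$ with $BB^\top-CC^\top=PP^\top-QQ^\top$.*

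*Proof.* Append the constant column $T\mathbf 1$ to both $P$ and $Q$. The two contributions cancel. Apply to the rows of the first matrix an orthogonal map that sends the last basis vector to $\mathbf 1/\sqrt{p+1}$. This preserves dot products. Every entry in row $i$ is now at least $T/\sqrt{p+1}-\|P_i\|$, which is positive for large $T$. Treat the second matrix in the same way. ∎

**Theorem 4.3 (Conversion with $2k+1$ Communities).** *Let $A$ have a rank-$k$ LPCA factorization. If some diagonal entry of $A$ is $0$, then $A$ has a $(k-1,k)$-factorization and a $(k,k+1)$ community factorization. Otherwise it has a $(k,k-1)$-factorization and a $(k+1,k)$ community factorization.*

*Proof.* The second case follows by applying the first to $-S$. So let $x_i,y_i$ be the rows of $X,Y$, viewed as column vectors, and assume that $\mu=x_1\cdot y_1<0$.

Multiply each $x_i$ by $(x_1\cdot y_i)/(x_i\cdot y_1)$. This number is positive because $S$ is symmetric, and it equals $1$ for $i=1$. Thus $XY^\top$ still represents $S$, and now $Xy_1=Yx_1$. Call this common vector $w$.

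The matrix $I-y_1x_1^\top/\mu$ annihilates $y_1$, so it equals $EF^\top$ for some $E,F\in\mathbb R^{k\times(k-1)}$. With $U=XE$ and $V=YF$, we have $XY^\top=UV^\top+ww^\top/\mu$. Hence
$$\frac{XY^\top+YX^\top}{2}=\frac{(U+V)(U+V)^\top}{4}-\frac{(U-V)(U-V)^\top}{4}-\frac{ww^\top}{|\mu|}.$$
The left side represents $S$, so this is a $(k-1,k)$-factorization. Now apply Lemma 4.2. ∎

### Lower bound for symmetric factorization

**Theorem 4.4 (Symmetry Can Double the Dimension).** *For all $k\ge3$ and $t\ge2$, there is a graph on at most $4t^2\,5^{k-2}$ nodes that has a loopless node, has a rank-$k$ LPCA factorization, and satisfies the following whenever $p+q\le t-2$.*

*(a) Every weak $(p,q)$-factorization has $p\ge k-1$ and $q\ge k-1$.*

*(b) Every weak $(p,q)$ community factorization has $p\ge k$ and $q\ge k$.*

*In particular, for $t=2k+1$, every community factorization has at least $2k$ communities, and every symmetric matrix representing the graph has rank at least $2k-2$.*

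The proof uses four lemmas. The first lets LPCA reuse its coordinates in different parts of a graph. Say that $S$ has *biased rank at most $m$* if it is represented by a matrix with entries
$$x_i\cdot y_j+r_i+s_j,\qquad x_i,y_j\in\mathbb R^m,\quad r_i,s_j\in\mathbb R.$$
In that case $-S$ also has biased rank at most $m$. The vectors $(x_i,r_i,1)$ and $(y_j,1,s_j)$ give a rank-$(m+2)$ LPCA factorization of $S$.

**Lemma 4.5.** *Let $S$ and $S'$ have biased rank at most $m$, where $m\ge1$, and let $\sigma\in\{-1,1\}$. The sign matrix with diagonal blocks $S,S'$ and all other entries equal to $\sigma$ has biased rank at most $m$.*

*Proof.* Fix a unit vector $e\in\mathbb R^m$. Keep the data of the nodes of $S$. For each node $i$ of $S'$, use
$$x_i'=x_i+Re,\qquad y_i'=y_i-\sigma Re,$$
$$r_i'=r_i+\sigma R\,x_i\cdot e+\tfrac12\sigma R^2,\qquad s_i'=s_i-R\,e\cdot y_i+\tfrac12\sigma R^2.$$
Within $S'$, the added terms cancel. Every entry between the two blocks, in either order, equals $\frac12\sigma R^2+O(R)$. Take $R$ large. ∎

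The second lemma allows us to ignore the diagonal.

**Lemma 4.6.** *Let $u_1,\dots,u_t\in\mathbb R^{p+q}$ satisfy $[u_i,u_j]>0$ for all $i\ne j$. If $p+q\le t-2$, then some convex combination $u$ of these vectors has $[u,u]>0$.*

*Proof.* By Radon's theorem, some $u$ can be written as two convex combinations $\sum_{i\in I}\lambda_iu_i=\sum_{j\in J}\nu_ju_j$ with $I\cap J=\varnothing$. Then $[u,u]=\sum_{i,j}\lambda_i\nu_j[u_i,u_j]>0$. ∎

Next we formalize the first population of the motivating example.

**Definition 1 (Sphere Pattern).** Let $0<\eta\le\frac12$. Let $Z\subset\mathbb S^{m-1}$ be a finite set such that every unit vector is at distance less than $\eta$ from $Z$. An *$(m,t)$-sphere pattern* is a symmetric sign matrix on $Z\times\{1,\dots,t\}$ in which the entry of two distinct nodes $(z,i)$ and $(z',j)$ is

- $+1$ if $\|z-z'\|<2\eta$, and
- $-1$ if $\|z+z'\|<2\eta$.

The remaining entries are arbitrary.

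**Lemma 4.7.** *Consider a weak $(p,q)$-factorization of an $(m,t)$-sphere pattern, with $p\le m$ and $p+q\le t-2$. Some convex combination of the node vectors has homophilous part zero.*

*Proof.* We may assume $p\ge1$. For each $z\in Z$, Lemma 4.6 gives a convex combination $u_z=(b_z,c_z)$ of the vectors of $(z,1),\dots,(z,t)$ with $[u_z,u_z]>0$. By bilinearity, for all $z,z'\in Z$, equal or not,
$$[u_z,u_{z'}]>0\ \text{ if }\|z-z'\|<2\eta,\qquad [u_z,u_{z'}]<0\ \text{ if }\|z+z'\|<2\eta.\tag{1}$$

Suppose that $0$ is not in the convex hull of the $b_z$. Then some $h\in\mathbb R^p$ has $h\cdot b_z>0$ for all $z$. For $\theta\in\mathbb S^{m-1}$, put
$$\lambda_z(\theta)=\max\{0,\eta-\|\theta-z\|\},\qquad F(\theta)=\frac{\sum_z\lambda_z(\theta)\,u_z}{\sum_z\lambda_z(\theta)\,h\cdot b_z}.$$
Some $\lambda_z(\theta)$ is positive for every $\theta$, so $F$ is well defined and continuous. Its homophilous part lies in the hyperplane $\{b:h\cdot b=1\}$, which has dimension $p-1\le m-1$. By the Borsuk–Ulam theorem, there is a $\theta$ for which $w=F(\theta)-F(-\theta)$ has homophilous part zero. Therefore $[w,w]\le0$.

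On the other hand,
$$[w,w]=[F(\theta),F(\theta)]+[F(-\theta),F(-\theta)]-2[F(\theta),F(-\theta)].$$
Two points that contribute to $F(\theta)$ satisfy $\|z-z'\|<2\eta$, and the same holds for $F(-\theta)$. If $z$ contributes to $F(\theta)$ and $z'$ contributes to $F(-\theta)$, then $\|z+z'\|<2\eta$. By (1), the first two brackets are positive and the third is negative. So $[w,w]>0$, a contradiction. ∎

The last lemma shows that the extra columns in Lemma 4.2 can be forced. Define the *double* of a sign matrix $S$ to be
$$S^{\pm}=\begin{pmatrix}S&-S\\-S&S\end{pmatrix}.$$
If $S$ has a rank-$k$ LPCA factorization, then so does $S^\pm$: give the second copy $\bar\imath$ of node $i$ the vectors $-x_i$ and $-y_i$.

**Lemma 4.8.** *Let $S$ have at least two nodes. If $S^\pm$ has a weak $(p,q)$ community factorization, then $p,q\ge1$, and $S$ has both a weak $(p-1,q)$-factorization and a weak $(p,q-1)$-factorization.*

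*Proof.* Both signs occur off the diagonal of $S^\pm$, so nonnegativity forces $p,q\ge1$. Perturb $B$ so that all its entries are positive. Divide each node vector by the sum of its homophilous coordinates, which changes no signs. Now put $v_i=u_i-u_{\bar\imath}$. The homophilous parts of the $v_i$ have coordinate sum zero, so they lie in a subspace of dimension $p-1$. For $i\ne j$, all four terms of
$$[v_i,v_j]=[u_i,u_j]-[u_i,u_{\bar\jmath}]-[u_{\bar\imath},u_j]+[u_{\bar\imath},u_{\bar\jmath}]$$
contribute with sign $S_{ij}$. In an orthonormal basis of the subspace, the $v_i$ form a weak $(p-1,q)$-factorization. Normalizing by the rows of $C$ instead proves the other claim. ∎

*Proof of Theorem 4.4.* Let $m=k-2$ and $\eta=\frac12$. Take a maximal set $Z\subset\mathbb S^{m-1}$ with pairwise distances at least $\eta$. Every unit vector is at distance less than $\eta$ from $Z$, and comparing volumes gives $|Z|\le5^m$. By compactness, we can perturb $Z$ so that the covering property still holds and no two of its points are orthogonal. Define four sign matrices.

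1. $S_0$ has node set $Z\times\{1,\dots,t\}$ and entries $\operatorname{sign}(z\cdot z')$. It is an $(m,t)$-sphere pattern of biased rank at most $m$.
2. $S_1$ consists of $t$ copies of $S_0$, with all entries between different copies equal to $+1$.
3. $S_2$ consists of $S_1$ and $-S_1$, with all entries between them equal to $-1$.
4. $S_3=S_2^{\pm}$.

By Lemma 4.5, $S_2$ has biased rank at most $m$. Hence $S_3$ has a rank-$k$ LPCA factorization. It has $4t^2|Z|$ nodes, and the nodes of $-S_1$ are loopless.

Consider a weak $(p,q)$-factorization of $S_1$ with $p+q\le t-2$, and suppose that $p\le m$. Applying Lemma 4.7 to each copy of $S_0$ gives convex combinations $w_1,\dots,w_t$, all with homophilous part zero. Entries between copies are positive, so $[w_a,w_b]>0$ for $a\ne b$. By Lemma 4.6, some convex combination $w$ of the $w_a$ has $[w,w]>0$. This is impossible, because its homophilous part is zero. Thus $p\ge m+1=k-1$.

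In the same way, $-S_1$ forces $q\ge k-1$. So (a) holds for $S_2$, and hence for $S_3$, which contains it. For (b), apply Lemma 4.8 and then (a) for $S_2$. This gives $p-1\ge k-1$ and $q-1\ge k-1$.

For the last assertion, let $t=2k+1$. Part (b) rules out community factorizations with $p+q\le2k-1$. By the spectral theorem, a symmetric representing matrix of rank $r$ gives a $(p,q)$-factorization with $p+q=r$. Part (a) therefore rules out $r\le2k-3$. ∎

Because $t$ is arbitrary, no fixed number of communities of one kind can make up for a shortage of the other.

**Corollary 4.9 (Exact Budget for Each Kind of Community).** *Let $k\ge3$. A pair $(p,q)$ gives a community factorization of every graph that has a loopless node and a rank-$k$ LPCA factorization if and only if $p\ge k$ and $q\ge k+1$.*

*Proof.* Sufficiency follows from Theorem 4.3, after padding with zero columns. For necessity, set $t=p+q+2$. Theorem 4.4(b) gives $p\ge k$.

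Now construct $S_0$ as above, but with $m=k$. Then $-S_0$ is loopless and has a rank-$k$ LPCA factorization. In a community factorization of $-S_0$ we have $q\ge1$, and we may perturb $C$ to be entrywise positive. If $q\le k$, Lemma 4.7 with $B$ and $C$ exchanged gives a convex combination of the rows of $C$ equal to zero. This is impossible. ∎

The obstruction also limits approximate fits on large graphs. Take the graph of Theorem 4.4 with $t=2k+1$, and replace each node by $N$ identical copies. Its LPCA rank is unchanged. A model with fewer than $2k$ communities errs on some pair within every selection of one copy per node. A uniformly random selection contains a given pair with probability at most $N^{-2}$. The model therefore errs on at least $N^2$ pairs, a fraction of all pairs that is bounded below in terms of $k$ alone.

### Sparse graphs with one homophilous community

A loopless graph is *$d$-degenerate* if its nodes can be ordered so that each has at most $d$ earlier neighbors. A graph of arboricity $\alpha\ge1$ is $(2\alpha-1)$-degenerate.

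**Theorem 4.10 (Purely Heterophilous Factorization of Sparse Graphs).** *Let $G$ be $d$-degenerate, with $d\ge1$. Then $G$ has a $(0,4d)$-factorization. Consequently, $G$ has a $(1,4d+1)$ community factorization whose homophilous column is constant, and the complement of $G$ has spherical dimension at most $4d$.*

We first handle forests.

**Lemma 4.11.** *The nodes of any forest can be given vectors $f_v\in\mathbb R^4$ such that $f_v\cdot f_w<0$ when $vw$ is an edge, and $f_v\cdot f_w>0$ otherwise, including when $v=w$.*

*Proof.* Number the nodes $1,\dots,n$ and root each tree. Put $\varepsilon=1/(4n)$ and $\xi_0=0$. For $h\ge1$, put $\tau_h=n\varepsilon^h$ and $\xi_h=\xi_{h-1}+\sqrt{1-\tau_h^2}$. If the path from a root to $v$ is $v_0,\dots,v_h=v$, place $v$ at the point
$$s_v=\Big(\xi_h,\ \sum_{j=0}^hv_j\varepsilon^j\Big)\in\mathbb R^2.$$

Let $v$ have depth $h$ and $w$ have depth $h-1$. If $w$ is the parent of $v$, their second coordinates differ by at most $\tau_h$, so $\|s_v-s_w\|\le1$. Otherwise their paths first differ at some depth $j\le h-1$. Their second coordinates then differ by at least
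$$\varepsilon^j-\frac{n\varepsilon^{j+1}}{1-\varepsilon}\ge\frac23\varepsilon^j>\tau_h,$$
so $\|s_v-s_w\|>1$. Nodes whose depths differ by at least three are also at distance more than $1$, since every $\tau_h\le\frac14$.

Hence there is a $\rho>1$ such that, for nodes whose depths have opposite parity, $\|s_v-s_w\|^2-\rho$ is negative on edges and positive on non-edges. Let $g_v=\|s_v\|^2-\rho/2$, and set
$$f_v=(T,\ g_v/T,\ \sqrt2\,s_v)\ \text{ at even depth},\qquad f_v=(g_v/T,\ T,\ -\sqrt2\,s_v)\ \text{ at odd depth}.$$
For opposite parities, $f_v\cdot f_w=\|s_v-s_w\|^2-\rho$. For equal parities, $f_v\cdot f_w=T^2+O(1)$, which is positive for large $T$. ∎

We cannot simply add the representations of several forests, because an edge is negative in one of them and positive in all the others. We therefore choose the forests together with node weights that make the correct forest dominate.

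**Lemma 4.12.** *If $G$ is $d$-degenerate, there are vectors $a(v)\in\mathbb R^d$ and a partition of the edges into forests $F_1,\dots,F_d$ with the following property. For every edge $vw\in F_j$, the unique largest coordinate of $a(v)+a(w)$ is the $j$-th.*

*Proof.* Add the nodes in the degeneracy order. We put the edges from each new node to its earlier neighbors into distinct classes. Each class is then a forest, since the last node of a cycle would have two earlier neighbors in one class.

Let $v$ be the new node. List the vectors of its earlier neighbors, and pad the list arbitrarily to $w^1,\dots,w^d\in\mathbb R^d$. The conditions on earlier edges are strict inequalities. We may therefore perturb these vectors so that $\sum_jw^j_{\pi(j)}$ is maximized by a unique permutation $\pi$. Reorder the list so that this permutation is the identity.

In the complete directed graph on $\{1,\dots,d\}$, give the arc $j\to i$ the length $w^j_j-w^j_i-\delta$. When $\delta=0$, the length of a simple cycle is the amount by which the identity beats the corresponding cyclic permutation, so it is positive. Fix $\delta>0$ small enough that this remains true. Let $a(v)_i$ be the least length of a path ending at $i$, allowing the path with no arcs. For $i\ne j$, we have $a(v)_i\le a(v)_j+w^j_j-w^j_i-\delta$, and hence
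$$a(v)_i+w^j_i<a(v)_j+w^j_j.$$
Put the edge from $v$ to the neighbor with vector $w^j$ into $F_j$. ∎

*Proof of Theorem 4.10.* Take $a$ and $F_1,\dots,F_d$ from Lemma 4.12. Let $f^j_v$ be the vectors given by Lemma 4.11 for $F_j$, viewed as a forest on all the nodes. For $K>1$, define
$$c_v=\big(K^{a(v)_1}f^1_v,\ \dots,\ K^{a(v)_d}f^d_v\big)\in\mathbb R^{4d},\qquad\text{so that}\qquad c_v\cdot c_w=\sum_{j=1}^dK^{a(v)_j+a(w)_j}\,f^j_v\cdot f^j_w.$$
If $vw$ is not an edge, every term is positive. If $vw\in F_j$, the $j$-th term is negative and has the strictly largest exponent. So for large $K$, the matrix $-CC^\top$ represents $G$.

The construction of Lemma 4.2 with $p=0$ gives the community factorization. The unit vectors $c_v/\|c_v\|$, with threshold $0$, give the bound on spherical dimension. ∎

Linear growth in $d$ is necessary. Take $d$ nodes, and for each subset of them add a new node adjacent to exactly that subset. This graph is $d$-degenerate. In any representing matrix, the first $d$ columns are linearly independent, because the signs of a dependency would be matched by some row. So the graph needs at least $d$ communities. A threshold changes rank by at most one, so its complement has spherical dimension at least $d-1$.

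## 5 Conclusion

For $k\ge3$, the worst-case cost of turning a rank-$k$ LPCA factorization into a community factorization is $2k$ or $2k+1$ communities. Symmetry accounts for the doubling, and nonnegativity for at most two further communities. In general both kinds of community are needed in nearly equal numbers, while sparse graphs can be described by repulsion alone on top of a constant bias.

We have not decided between $2k$ and $2k+1$ when the split may depend on the graph. Our hard graphs have $2^{O(k)}$ nodes, so they show the doubling for $k$ up to order $\log n$. Whether it persists for larger $k$ is open. Theorem 4.10 uses very large weights, and we do not know whether they can be made polynomial in $n$.

## Appendix A: Graphs Without Loops

The graph of Theorem 4.4 has loops. If both models ignore the diagonal, the loops can simply be deleted. If the LPCA factorization must also reproduce a zero diagonal, our bound drops by one.

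**Theorem A.1 (Lower Bound for Loopless Graphs).** *For all $k\ge4$ and $t\ge2$, there is a loopless graph with a rank-$k$ LPCA factorization for which every weak $(p,q)$ community factorization with $p+q\le t-2$ has $p\ge k-1$ and $q\ge k$. In particular, some such graph needs at least $2k-1$ communities.*

*Proof.* Let $m=k-3$ and $\eta=5^{-m}/4$. Take a maximal set $Z\subset\mathbb S^{m-1}$ with pairwise distances at least $\eta$. By comparing volumes, each $z\in Z$ has at most $5^m$ points of $Z$ within distance $2\eta$, counting itself. So there is a coloring $\kappa:Z\to\{1,\dots,5^m\}$ in which distinct points at distance less than $2\eta$ get distinct colors.

Give the node $(z,i)$ the height $h=3\eta\,\kappa(z)+i\eta/t$, which lies in $(0,1)$. For two nodes with positions $z,z'$ and heights $h,h'$, put
$$D=(h-h')^2-\|z-z'\|^2.$$
For distinct nodes we have the following.

- If $z=z'$, then $h\ne h'$, so $D>0$.
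- If $0<\|z-z'\|<2\eta$, then $|h-h'|>2\eta$, so $D>0$.
- If $\|z+z'\|<2\eta$, then $\|z-z'\|^2>3$, so $D<0$.

Choose $\varepsilon>0$ smaller than every positive value of $D$. The signs of $D-\varepsilon$ form an $(m,t)$-sphere pattern $S_0'$ with negative diagonal. Expanding the squares shows that it has biased rank at most $m+1=k-2$.

Form $S_1'$ from $t$ copies of $S_0'$, with entries $+1$ between different copies. As in the proof of Theorem 4.4, every weak $(p,q)$-factorization of $S_1'$ with $p+q\le t-2$ has $p\ge m+1=k-2$. The matrix $-S_1$ from that proof has negative diagonal, has biased rank at most $k-2$, and forces $q\ge k-1$.

Join $S_1'$ and $-S_1$ by Lemma 4.5, and take the double. The result is loopless and has a rank-$k$ LPCA factorization. By Lemma 4.8, both bounds increase by one for community factorizations. Taking $t=2k$ gives the last assertion. ∎
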